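\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}

\title{Distributed Optimization of a Convex Sum of Non-Convex Functions:\\ A Proof from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gade and Vaidya showed that consensus combined with projected gradient descent converges to a minimizer of a convex sum of possibly non-convex functions with Lipschitz gradients. We derive their theorem from one elementary inequality about a single iteration. The proof has no separate consensus analysis, and it uses no matrix products, eigenvalues or supermartingale theorem. It also does without the scrambling hypothesis and the monotone step sizes on which the original proof relies.
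\end{abstract}

\section{Introduction}

In distributed optimization, $S$ networked agents minimize $f=\sum_{J=1}^S f_J$ over a set $\X$, although agent $J$ knows only $f_J$. A standard method lets each agent average its neighbors' states and then take a projected gradient step. Ram, Nedi\'c and Veeravalli \cite{ram} analyzed it for convex $f_J$. Bianchi and Jakubowicz \cite{bianchi} proved convergence of a randomized version to the set of Karush--Kuhn--Tucker points for non-convex problems, and Kvaternik and Pavel \cite{kvaternik} treated strongly convex sums by Lyapunov methods. Gade and Vaidya \cite[Theorem 5]{gade} proved convergence to a minimizer when only $f$ is convex and the local gradients are Lipschitz.

The proof in \cite{gade} studies agreement and optimality separately. It unrolls a recursion for the disagreement, assuming scrambling weight matrices, and deduces consensus. It then sums the disagreement against the step sizes with a convolution lemma, and inserts the result in the Robbins--Siegmund theorem \cite{robbins}. The later proof in \cite{gade2} follows the same plan, with a cited theorem on products of stochastic matrices in place of scrambling.

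This report proves the theorem without following the disagreement over time. If the agents are a distance $d$ apart, averaging lowers the sum of their squared distances to any fixed point by at least a multiple of $d^2$. A gradient step of size $\alpha$, taken at points that disagree, causes an error of order $\alpha d$. The net loss is $O(\alpha^2)$, whatever $d$ may be. What remains is the usual argument for centralized projected gradient descent.

The ingredients have precedents. Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{noot} analyze averaging through the exact decrease of variance under a doubly stochastic matrix. Absorbing a linear error in a quadratic decrease is a device from random projection methods \cite{nedic,wang}. The last step of our proof is the classical quasi-Fej\'er argument (see \cite{alber}). The closest calculation we know is that of Wu, Yin and Dai \cite[Proposition 4]{wu}, who absorb the disagreement in this way for strongly convex $f_J$ and a fixed symmetric matrix with a spectral gap. For their inequality on the objective gap \cite[Lemma 5]{wu} they return to an unrolled consensus recursion. Our contribution is to make this calculation the whole proof, for non-convex $f_J$, changing non-symmetric weights and non-unique minimizers.

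\subsection{Motivating Example - Two Agents with a Mask}

Suppose that two agents hold $f/2+p$ and $f/2-p$, where $p$ is a smooth mask added for privacy. Each gives weight $\kappa\in(0,1)$ to the other. If their states are a distance $d$ apart, averaging lowers the sum of their squared distances to any point by exactly $2\kappa(1-\kappa)d^2$. The two gradients of $p$ are evaluated at different points and need not cancel, but on a compact set the resulting error is at most $c\alpha d$ for some constant $c$. Since
\[
c\alpha d-2\kappa(1-\kappa)d^2\le \frac{c^2\alpha^2}{8\kappa(1-\kappa)},
\]
no estimate of $d$ is needed. Lemma~\ref{lem:main} is this computation on an arbitrary connected network.

\subsection{Notation}

Agents are indexed by $I,J\in\{1,\dots,S\}$ and iterations by $k$. Agent $J$ has state $x_k^J\in\mathbb{R}^D$, and $\bar x_k=\frac1S\sum_J x_k^J$. We write $g_J=\nabla f_J$, $\|\cdot\|$ for the Euclidean norm, and $\mathcal{P}_\X$ for the Euclidean projection onto $\X$. The minimum of $f$ on $\X$ is $f^*$, and $\X^*$ is the set where it is attained. Finally,
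\[
V_k(y)=\sum_{J=1}^S\|x_k^J-y\|^2 .
\]

\subsection{Organization}

Section~\ref{sec:problem} recalls the setting of \cite{gade}. The complete proof consists of Lemma~\ref{lem:main} and Theorem~\ref{thm:main} in Section~\ref{sec:analysis}. Section~\ref{sec:ext} treats two variants of the network model, and Section~\ref{sec:disc} compares the argument with the original one.

\section{Problem Formulation and Algorithm}\label{sec:problem}

The agents seek a point of $\X^*$ under the five assumptions of \cite{gade}.

\begin{assumption}[Objective Functions]\label{a:f}
Each $f_J:\mathbb{R}^D\to\mathbb{R}$ is differentiable, and $f=\sum_J f_J$ is convex.
\end{assumption}
\begin{assumption}[Decision Set]\label{a:set}
The set $\X\subset\mathbb{R}^D$ is non-empty, convex and compact.
\end{assumption}
\begin{assumption}[Gradient Boundedness]\label{a:bound}
For each $J$, $\|g_J(x)\|\le L_J$ on $\X$.
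\end{assumption}
\begin{assumption}[Gradient Lipschitzness]\label{a:lip}
For each $J$, $g_J$ is $N_J$-Lipschitz on $\X$.
\end{assumption}
\begin{assumption}[Connectedness]\label{a:conn}
The undirected communication graph, which may depend on $k$, is connected for every $k$.
\end{assumption}

By compactness, $\X^*$ is non-empty. Let $R$ be the diameter of $\X$, and put
\[
L=\sum_J L_J,\qquad M=\sum_J (L_J+RN_J).
\]

\subsection{Algorithm}

Iteration $k$ uses a doubly stochastic matrix $B_k$. Its entry $B_k[J,I]$ is at least $\eta$ if $I$ is a neighbor of $J$ at that time and is zero otherwise, where $\eta>0$ is fixed. As in \cite{ram,gade2}, every agent is its own neighbor. (This convention is not spelled out in \cite{gade}, so Claim~\ref{cl:zero} also covers the theorem without it.) Starting from arbitrary $x_0^J$, the agents compute
\begin{align}
v_k^J&=\sum_I B_k[J,I]\,x_k^I, &&\text{(fusion)}\label{eq:fusion}\\
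x_{k+1}^J&=\mathcal{P}_\X\big[v_k^J-\alpha_k g_J(v_k^J)\big]. &&\text{(descent)}\label{eq:descent}
\end{align}
For $k\ge1$, all $x_k^J$ and $v_k^J$ lie in $\X$. The step sizes satisfy
\begin{equation}\label{eq:steps}
\alpha_k>0,\qquad \sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty .
\end{equation}
In \cite{gade} they are also required to be non-increasing.

\section{Convergence Analysis}\label{sec:analysis}

We need two textbook facts: $\|\mathcal{P}_\X[u]-y\|\le\|u-y\|$ for $y\in\X$, and $\nabla f(z)^T(z-y)\ge f(z)-f(y)$ for convex $f$. Let $d_k$ be the largest distance between two of the $2S$ points $x_k^1,\dots,x_k^S,v_k^1,\dots,v_k^S$.

\begin{lemma}\label{lem:main}
Let Assumptions~\ref{a:f}--\ref{a:conn} hold, and put $C=L^2+2S(M+1)^2/\eta$. For all $k\ge1$ and $y\in\X$,
\begin{equation}\label{eq:main}
V_{k+1}(y)\le V_k(y)-2\alpha_k\big(f(x_k^1)-f(y)+d_k\big)+C\alpha_k^2 .
\end{equation}
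\end{lemma}

\begin{proof}
\emph{Fusion.} Since $v_k^J$ is the mean of the points $x_k^I$ with weights $B_k[J,I]$,
\[
\sum_I B_k[J,I]\,\|x_k^I-y\|^2=\|v_k^J-y\|^2+\sum_I B_k[J,I]\,\|x_k^I-v_k^J\|^2 .
\]
The columns of $B_k$ sum to one, so adding over $J$ gives
\begin{equation}\label{eq:var}
\sum_J\|v_k^J-y\|^2=V_k(y)-E_k,\qquad\text{where } E_k=\sum_{I,J}B_k[J,I]\,\|x_k^I-v_k^J\|^2 .
\end{equation}
Join $x_k^I$ to $v_k^J$ by an edge whenever $B_k[J,I]>0$. This graph on $2S$ labeled points is connected, because each agent's two points are joined to each other and each communication link joins the pairs of its two agents. Take a simple path between two points at distance $d_k$. It has fewer than $2S$ edges, and each appears in $E_k$ with weight at least $\eta$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:path}
d_k^2\le 2S\,E_k/\eta .
\end{equation}

\emph{Descent.} Put $h_J(u)=g_J(u)^T(u-y)$. Dropping the projection in Eq.~\ref{eq:descent}, expanding the square and using Eq.~\ref{eq:var}, we get
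\begin{equation}\label{eq:step}
V_{k+1}(y)\le V_k(y)-E_k-2\alpha_k\sum_J h_J(v_k^J)+L^2\alpha_k^2 .
\end{equation}
The function $h_J$ is $(L_J+RN_J)$-Lipschitz on $\X$, because
\[
h_J(u)-h_J(z)=g_J(u)^T(u-z)+\big(g_J(u)-g_J(z)\big)^T(z-y).
\]
We may therefore move every $v_k^J$ to the common point $x_k^1$, where the convexity of the sum applies:
\begin{equation}\label{eq:convex}
\sum_J h_J(v_k^J)\ge\nabla f(x_k^1)^T(x_k^1-y)-Md_k\ge f(x_k^1)-f(y)-Md_k .
\end{equation}
Substituting Eqs.~\ref{eq:path} and \ref{eq:convex} in Eq.~\ref{eq:step} yields
\[
V_{k+1}(y)\le V_k(y)-2\alpha_k\big(f(x_k^1)-f(y)+d_k\big)+L^2\alpha_k^2+\Big[2(M+1)\alpha_kd_k-\frac{\eta}{2S}\,d_k^2\Big].
\]
As a quadratic in $d_k$, the bracket has maximum $2S(M+1)^2\alpha_k^2/\eta$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:f}--\ref{a:conn} and Eq.~\ref{eq:steps} hold. There is a point $x^*\in\X^*$ such that $x_k^J\to x^*$ for every agent $J$. In particular, $\bar x_k\to x^*$.
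\end{theorem}

\begin{proof}
Let $\varepsilon_k=f(x_k^1)-f^*+d_k$, which is non-negative for $k\ge1$. Summing Eq.~\ref{eq:main} gives
\begin{equation}\label{eq:sum}
V_n(y)+2\sum_{i=k}^{n-1}\alpha_i\varepsilon_i\le V_k(y)+C\sum_{i\ge k}\alpha_i^2
\qquad\text{for all } y\in\X^*,\ n>k\ge1 .
\end{equation}
Hence $\sum_i\alpha_i\varepsilon_i<\infty$, and $\sum_i\alpha_i=\infty$ forces $\liminf\varepsilon_k=0$. By compactness there is a subsequence $k_l$ along which $\varepsilon_{k_l}\to0$ and $x_{k_l}^1$ tends to some $x^*\in\X$. Then $f(x^*)=f^*$ and $d_{k_l}\to0$, so $x^*\in\X^*$ and $V_{k_l}(x^*)\to0$. Now take $y=x^*$ and $k=k_l$ in Eq.~\ref{eq:sum}:
\[
\limsup_{n\to\infty}V_n(x^*)\le V_{k_l}(x^*)+C\sum_{i\ge k_l}\alpha_i^2 .
\]
The right side tends to zero as $l\to\infty$. Thus $V_n(x^*)\to0$.
\end{proof}

The communication graph was used only to show that the graph on $2S$ points is connected. For this it is enough that each link has positive weight in one direction. That graph is also connected for every scrambling $B_k$, whatever its diagonal: scrambling means that any two $v$-points share an adjacent $x$-point, and every $x$-point has an edge because its column sums to one. So the proof covers, unchanged, the case worked out in \cite{gade}.

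\subsection{Extension}\label{sec:ext}

The two claims below are not needed for Theorem~\ref{thm:main}. Both use Eq.~\ref{eq:step}, which holds for every doubly stochastic $B_k$, and the bound $\|x_{k+1}^J-v_k^J\|\le L_J\alpha_k$ for $k\ge1$. The first contains the extension to $Q$-connected networks that is stated without proof in \cite[Section 3.1]{gade}.

\begin{claim}[Intermittent Connectivity]\label{cl:Q}
Theorem~\ref{thm:main} remains true if, in place of Assumption~\ref{a:conn}, there is a $Q\ge1$ such that the union of the communication graphs over each block $\{mQ,\dots,mQ+Q-1\}$ is connected.
\end{claim}

\begin{proof}
Fix a block with $m\ge1$. Let $a_m$ and $E$ be the sums of $\alpha_k$ and $E_k$ over it, and let $d$ be the diameter of its $2SQ$ points $x_k^J,v_k^J$. To the edges used in Lemma~\ref{lem:main}, add those from $v_k^J$ to $x_{k+1}^J$ inside the block. The added edges have total length at most $La_m$, and the resulting graph is connected. The path argument gives $d\le\sqrt{2SQE/\eta}+La_m$. Sum Eq.~\ref{eq:step} over the block, using Eq.~\ref{eq:convex} with $x_{mQ}^1$ and $d$ in place of $x_k^1$ and $d_k$:
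\[
V_{(m+1)Q}(y)\le V_{mQ}(y)-2a_m\big(f(x_{mQ}^1)-f(y)+d\big)+L^2a_m^2+\big[2(M+1)a_md-E\big].
\]
The bracket is at most $\big(2SQ(M+1)^2/\eta+2(M+1)L\big)a_m^2$. Since $\sum_m a_m=\infty$ and $\sum_m a_m^2\le Q\sum_k\alpha_k^2<\infty$, the proof of Theorem~\ref{thm:main} gives $V_{mQ}(x^*)\to0$ for some $x^*\in\X^*$. By Eq.~\ref{eq:step}, $V_k(x^*)$ rises by at most $2LRa_m+L^2a_m^2$ within block $m$. Hence $V_k(x^*)\to0$.
\end{proof}

If agents may ignore their own states, consensus can fail: two agents with zero objectives can swap states forever. The statement of \cite[Theorem 5]{gade} concerns only the average, and it holds even then.

\begin{claim}[Zero Self-Weights]\label{cl:zero}
Let Assumptions~\ref{a:f}--\ref{a:conn} and Eq.~\ref{eq:steps} hold with non-increasing $\alpha_k$, and place no lower bound on the diagonal of $B_k$. Then $\bar x_k$ converges to a point of $\X^*$.
\end{claim}

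\begin{proof}
Fix $y\in\X^*$. For $k\ge1$ put $H_k=\sum_Jh_J(x_k^J)$ and $F_k=\max_J f(x_k^J)-f^*\ge0$, and let agent $I$ attain this maximum. Across any link, the $x$-point of each agent is within $\sqrt{E_k/\eta}$ of the $v$-point of the other. So for every $J$, the points $x_k^J,v_k^J$, taken in a suitable order, are within $S\sqrt{E_k/\eta}$ of $x_k^I,v_k^I$. Arguing as in Eq.~\ref{eq:convex} and using $f(v_k^I)\ge f^*$, we obtain
\[
H_k+\sum_Jh_J(v_k^J)\ge F_k-2MS\sqrt{E_k/\eta}.
\]
Also $\sum_Jh_J(v_k^J)\ge H_{k+1}-ML\alpha_k$. Add these two bounds, substitute in Eq.~\ref{eq:step} and maximize over $E_k$:
\[
V_{k+1}(y)\le V_k(y)-\alpha_kF_k+\alpha_k(H_k-H_{k+1})+\big(L^2+ML+M^2S^2/\eta\big)\alpha_k^2 .
\]
As $H_k$ is bounded, $\sum_k\alpha_k(H_k-H_{k+1})$ converges by Dirichlet's test. Hence $\sum_k\alpha_kF_k<\infty$.

If $0\le u_{k+1}\le u_k+w_k$ and $\sum_k w_k$ converges, then $u_k$ converges, because $u_k-\sum_{i<k}w_i$ is non-increasing and bounded below. This applies to $V_k(y)$ for each $y\in\X^*$. It also applies to $F_k^2$: since $f$ is convex and $L$-Lipschitz on $\X$, we have $F_{k+1}\le F_k+L^2\alpha_k$, so $F_{k+1}^2\le F_k^2+2L^2\alpha_kF_k+L^4\alpha_k^2$. The limit of $F_k$ is zero because $\sum_k\alpha_k=\infty$.

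Since $f(\bar x_k)\le f^*+F_k$, every cluster point of the bounded sequence $\bar x_k$ lies in $\X^*$. We finish with Opial's argument \cite{opial}. If $y,y'$ are cluster points, then $V_k(y)-V_k(y')=2S\,\bar x_k^T(y'-y)+\text{const}$ converges. Hence $y^T(y'-y)=(y')^T(y'-y)$, which means $y=y'$.
\end{proof}

\section{Discussion}\label{sec:disc}

Three choices account for the brevity of Lemma~\ref{lem:main} and Theorem~\ref{thm:main}.
\begin{itemize}
\item We keep the term $E_k$ in Eq.~\ref{eq:var}, where \cite{gade} uses only that fusion is non-expansive. This removes the disagreement recursion and the convolution lemma \cite[Lemmas 4 and 2]{gade}, and with them scrambling and monotone step sizes.
\item We treat $h_J$ as a single Lipschitz function on $\X$. The coefficient of $V_k$ in Eq.~\ref{eq:main} is then exactly one, so a telescoping sum replaces the Robbins--Siegmund theorem \cite[Lemma 1]{gade}.
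\item We place $d_k$ beside the optimality gap, so that both vanish along one subsequence. Consensus \cite[Claim 1]{gade} is then a consequence of the theorem and needs no proof of its own.
\end{itemize}

\subsection{Privacy}

The two privacy schemes proposed in \cite{gade}, function partitioning and random function sharing, change the local objectives and preserve their sum. Theorem~\ref{thm:main} shows that they reach an optimum whenever the new objectives and the (possibly virtual) network satisfy the conditions of Section~\ref{sec:problem}. How much they conceal is a separate question, studied for function sharing in \cite{gade2}.

\end{document}
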